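# WHICH GLOBAL TESTS CAN IDENTIFY SIGNALS BY STEPPING DOWN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global test can be turned into a multiple testing procedure by removing the most significant response until the test no longer rejects. We determine, up to universal constants, the worst-case false discovery rate of this procedure for every family of symmetric monotone tests. For i.i.d. p-values with a nonincreasing nonnull density, the worst case over models and dimensions lies between $0.1018\ldots q$ and $\pi^2q/6$, and neither constant can be improved. Here $q$ is the largest value, over the rejection regions, of a Grenander estimate of the local false discovery rate of the smallest p-value. We also bound the exceedance probability of the false discovery proportion after augmentation. For independent Gaussian responses with known variance and sparse signals, we show that stepping down with multi-level thresholding can lose exceedance control when signal strengths vary. For equal strengths we find the exact boundaries of validity. They differ between multi-level thresholding and higher criticism, although the two tests have the same detection boundary.

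*Key words and phrases.* Augmentation, detection boundary, false discovery proportion, Grenander estimator, higher criticism, step-down procedure.

## 1. Introduction

Studies with many response variables usually ask first whether any response carries a signal, and then which ones do. Powerful global tests exist for the first question. A simple device makes any of them answer the second: when the test rejects, declare the most significant response a discovery, remove it, and test again. With the Bonferroni test this is the procedure of Holm (1979).

Qiu, Chen and Nettleton (2018), henceforth QCN, applied the device to their multi-level thresholding test, which attains the optimal detection boundary for rare and faint signals. They then enlarged the rejection set by a factor $1/(1-c)$. Their Theorem 7 states that the false discovery proportion (FDP) exceeds $c$ with asymptotic probability at most $\alpha$, when the signals share a common strength that is large enough for identification. This raises a general question: which global tests can be used in this way, and what error rate results?

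In this paper we answer the question for all symmetric monotone tests, in the two-groups model with a nonincreasing p-value density. The worst-case false discovery rate (FDR) is determined, within sharp universal constants, by one deterministic feature of the rejection regions, which we call the index. The level of the test does not determine it. The index of the level $\alpha$ Simes test is at most $\alpha/(1-\alpha)$. The index tends to one for higher criticism (HC), multi-level thresholding, Fisher's test and the harmonic mean test.

We then analyze thresholding tests in the sparse Gaussian model. With unequal signal strengths, the FDP has an explicit limiting value that can be far above $c$. With equal strengths, we confirm the conclusion of QCN and show that their lower bound on the strength is sharp. With HC in place of their test, a larger strength is needed. Finally, a test built from the index controls the exceedance probability in finite samples and finds as many signals to first order.

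The number of steps taken is known to be a lower confidence bound for the number of signals, by closed testing [Goeman and Solari (2011)]. Meinshausen and Rice (2006) studied such bounds for HC-type statistics, and the line $2\kappa-1$ in our Theorem 3 is their consistency boundary. Carvajal-Rodríguez, de Uña-Alvarez and Rolán-Alvarez (2009) stepped down with a binomial test. For the test of Simes (1986), Goeman et al. (2019) related the count to the rejection set of Benjamini and Hochberg (1995). Our upper bound extends that relation and combines it with the FDR bound for adaptive step-up procedures of Benjamini, Krieger and Yekutieli (2006) and Blanchard and Roquain (2009).

Augmentation is due to van der Laan, Dudoit and Pollard (2004), who start from a procedure with familywise error control. Other routes to exceedance control include Lehmann and Romano (2005) and Genovese and Wasserman (2006). Goeman, Hemerik and Solari (2021) characterized the admissible procedures. To our knowledge, neither the worst-case FDR of stepping down with an arbitrary test nor the phase diagrams below have been obtained before.

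The paper is organized as follows. Section 2 gives the model and the procedure. Section 3 introduces the index and the general bounds. Thresholding tests are studied in Section 4, and a valid replacement in Section 5. All proofs are in the Appendix.

## 2. Models and procedures

Let $X=(X_1,\dots,X_p)$ be the p-values of $p$ responses, with order statistics $X_{(1)}\le\dots\le X_{(p)}$. For each $m\ge1$, let $\phi_m:[0,1]^m\to\{0,1\}$ be a measurable global test, where 1 means rejection. We make two assumptions.

**A1.** The responses are i.i.d. Each is null with probability $\pi_0\in(0,1]$ and is a signal otherwise. Null p-values are uniform, and signal p-values have a nonincreasing density.

**A2.** Each $\phi_m$ is symmetric in its arguments and nonincreasing in each of them.

Write $\mathcal M$ for the class of models in A1. Let $f$ and $F$ be the marginal density and distribution function of $X_j$. The local false discovery rate $\ell(t)=\pi_0/f(t)$ is nondecreasing.

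The step-down procedure rejects the hypotheses with the $J$ smallest p-values, where

$$J=\min\{j\ge0:\phi_{p-j}(X_{(j+1)},\dots,X_{(p)})=0\},$$

and $J=p$ if every test rejects. For $c\in(0,1)$, the augmented procedure rejects the $J^*=\min\{p,\lfloor J/(1-c)\rfloor\}$ smallest. Our $J$ is the $J-1$ of QCN.

Let $V_k$ be the number of nulls among the $k$ smallest p-values. With $0/0=0$, define

$$\mathrm{FDR}=\mathrm E(V_J/J),\qquad \mathrm{FDP}^*=V_{J^*}/J^*,\qquad S^*=J^*-V_{J^*}.$$

We always have $(1-c)J^*\le J$, and $(1-c)J^*>J-1$ when $J^*<p$. Hence

$$\mathrm{FDP}^*>c\ \Longrightarrow\ S^*<J,\qquad\text{and the converse holds when }J^*<p.\tag{2.1}$$

Thus exceedance occurs when the test counts more signals than the rejection set contains.

## 3. Error rates of step-down procedures

For $x\in[0,1]^m$, put $x_{(0)}=0$ and $x_{(m+1)}=1$, and define

$$a(x)=\min_{1\le k\le m+1}\frac{x_{(k)}}k,\qquad b(x)=\max_{1\le k\le m+1}\frac{1-x_{(m+1-k)}}k,\qquad Q(x)=\frac{a(x)}{b(x)}.$$

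We have $a(x)\le1/(m+1)\le b(x)$, and equality on either side forces equality on both. The functions $a$ and $Q$ are nondecreasing in each coordinate, and $b$ is nonincreasing.

The numbers $a(x)$ and $b(x)$ are the first and last slopes of the greatest convex minorant of the points $(k,x_{(k)})$. Therefore $Q=\hat f(1)/\hat f(0)$, where $\hat f$ is the Grenander density estimator with one observation added at 1. So $Q$ estimates the local false discovery rate of the smallest p-value. See Strimmer (2008) and Soloff, Xiang and Fithian (2024) for this use of the Grenander estimator. The quantity $1/b(x)$ is a minimum of Storey-type estimates of the number of nulls; compare Gao and Roquain (2026).

The *index* of $\phi_m$ is

$$q_m=\sup\{Q(x):\phi_m(x)=1\},$$

with $\sup\emptyset=0$. Let $\bar q_p=\max_{m\le p}q_m$, and let

$$c_0=\max_{y>0}\frac{(1-e^{-y})^2}{y}=0.4072\ldots.$$

**THEOREM 1.** *Under A2, the following hold.*

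(i) *For every $p\ge1$,*

$$\frac{c_0}{4}\,q_p\ \le\ \sup_{\mathcal M}\mathrm{FDR}\ \le\ \frac{\pi^2}{6}\,\bar q_p .$$

(ii) *Neither constant can be improved uniformly over $p$ and the tests.*

(iii) *Suppose $\phi_p(x)=1$ for some $x$ with at most $K<p/2$ entries below 1. Then some model in $\mathcal M$ with signal fraction $2K/p$ has $\mathrm{FDR}\ge c_0Q(x)(p-2K)/(p+1)$.*

Taking the supremum over $p$ gives the statement in the abstract, with $q=\sup_mq_m$. The lower bound needs only one point of the rejection region, however unlikely that point is under the global null. Part (iii) shows that sparse signals suffice when the point is sparse.

The same index bounds the exceedance probability after augmentation.

**THEOREM 2.** *Under A2, for every $p\ge1$ and $c\in(0,1)$,*

$$\frac{c_0q_p/4-0.358\,c}{1-c}\ \le\ \sup_{\mathcal M}P(\mathrm{FDP}^*>c)\ \le\ \frac{\pi^2}{6}\Big(1+\frac1c\Big)\bar q_p .$$

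For example, QCN use $c=0.1$ and $\alpha=0.05$. No test with $q_p\ge0.8$ meets this requirement throughout $\mathcal M$.

The index is easy to evaluate. If $x_{(k)}\le\alpha k/m$ for some $k\le m$, then $a(x)\le\alpha/m$ and $b(x)\ge(1-\alpha)/m$. The Simes and Bonferroni tests therefore have index at most $\alpha/(1-\alpha)$.

In the other direction, fix $\lambda\in(0,1)$ and take

$$x_k=\max\Big\{\frac{\lambda k}{m+1},\ 1-\frac{m+1-k}{\lambda(m+1)}\Big\},\tag{3.1}$$

so that $Q(x)=\lambda^2$ for large $m$. The average of $-\log x_k$ tends to a limit above 1, so Fisher's test eventually rejects $x$. The average of $1/x_k$ is asymptotic to $\lambda^{-1}\log m$, while its null quantiles under independence are asymptotic to $\log m$. Hence Fisher's test and the harmonic mean test, calibrated under independence, have $q_m\to1$ at every fixed level.

## 4. Multi-level thresholding tests

Theorems 1 and 2 concern the worst case in $\mathcal M$. We now consider the rare and faint signals for which thresholding tests were designed.

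**B1.** The statistics $W_1,\dots,W_p$ are i.i.d. A response is a signal with probability $p^{-\kappa}$, where $\kappa\in(1/2,1)$. Null statistics are $\chi^2_d$. A signal statistic is noncentral $\chi^2_d$ with noncentrality $2r\log p$, where the strength $r$ is drawn from a fixed law $G$ with compact support in $(0,\infty)$.

These are the Wald statistics in the Gaussian linear model (4.9) of QCN with known variance, and $r$ is their standardized signal strength. The p-values satisfy A1, because the noncentral chi-square family has a monotone likelihood ratio. For a common strength $r$, the detection boundary [Ingster (1997); Donoho and Jin (2004); QCN] is

$$\mathrm{DB}(\kappa)=\begin{cases}\kappa-1/2,&1/2<\kappa\le3/4,\\(1-\sqrt{1-\kappa})^2,&3/4<\kappa<1.\end{cases}$$

Fix $\gamma\ge0$ and let $\psi_z(w)=w^\gamma\mathbf I(w>z)$. Let $\mu(z)$ and $\sigma^2(z)$ be its mean and variance under $\chi^2_d$. For $m$ statistics, define

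$$\mathcal T_m=\sup_{z_0\le z\le2(1-\omega)\log m}\frac{\sum_{i=1}^m\psi_z(W_i)-m\mu(z)}{\sqrt m\,\sigma(z)},\qquad\phi_m=\mathbf I(\mathcal T_m>t_m).$$

Here $z_0\ge0$ is fixed, with $z_0>0$ if $\gamma=0$. The case $\gamma=0$ is HC, $\gamma=1/2$ is the $L_1$ statistic of Zhong, Chen and Xu (2013), and $\gamma=1$ is the statistic of QCN. We maximize over an interval of thresholds, rather than over the observed values as QCN do, so that A2 holds exactly.

**B2.** We have $0<\omega<1-\kappa$ and $t_m\le m^{o(1)}$. Under the global null, $\limsup_mP(\mathcal T_m>t_m-1/\log m)\le\alpha$.

The last condition is a slight strengthening of asymptotic level $\alpha$. It holds for critical values derived from a Gumbel limit on the scale $(\log\log m)^{-1/2}$, as in QCN.

At the point (3.1), $m^{-1}\sum\psi_z(W_i)\to\mu(z)/\lambda$ for every sufficiently large fixed $z$. So all these tests have $q_m\to1$. The next theorem gives the consequence under B1. Define

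$$A=G\{(\kappa,\infty)\},\qquad B=\int_{(2\kappa-1,\kappa)}(r/\kappa)^\gamma\,dG(r).$$

**THEOREM 3.** *Assume B1 and B2, that $G$ has no atom at $2\kappa-1$ or $\kappa$, and that $A+B>0$. Put*

$$c^*=c+(1-c)\frac{B}{A+B}.$$

*Then, for every $\eta>0$, as $p\to\infty$,*

$$P(\mathrm{FDP}^*>c^*-\eta)\to1,\qquad\limsup P(\mathrm{FDP}^*>c^*+\eta)\le\alpha,$$

*and $\limsup P\{S^*>(A+\eta)p^{1-\kappa}\}\le\alpha$. In particular, $P(\mathrm{FDP}^*>c)\to1$ whenever $B>0$.*

Signals with strengths between $2\kappa-1$ and $\kappa$ keep the test rejecting, but they do not reach the top of the ranking. Null responses are removed in their place.

For instance, take $\gamma=1$, $\kappa=0.6$, $c=0.1$ and $G$ uniform on $[0.2,1]$. Then $A=1/2$, $B=1/3$ and $c^*=0.46$. QCN impose equal strengths in their Theorem 7 to simplify the presentation. Theorem 3 shows that this restriction cannot be replaced by a condition on the maximal strength, which is what governs detection.

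For equal strengths, define the exceedance boundary

$$\mathrm{EB}_\gamma(\kappa)=\begin{cases}\kappa,&\gamma>0,\\[2pt]\big(\sqrt\kappa+\sqrt{(1-\kappa)/2}\,\big)^2,&\gamma=0.\end{cases}$$

**THEOREM 4.** *Assume B1 with $G$ a point mass at $r$. Assume B2, with $\omega$ small enough depending on $(\kappa,r)$.*

(i) *If $r<\mathrm{DB}(\kappa)$ or $r>\mathrm{EB}_\gamma(\kappa)$, then $\limsup P(\mathrm{FDP}^*>c)\le\alpha$.*

(ii) *If $\mathrm{DB}(\kappa)<r<\mathrm{EB}_\gamma(\kappa)$, then $P(\mathrm{FDP}^*>c)\to1$. If also $r<\kappa$, then $\mathrm{FDP}^*\to1$ in probability.*

The case $\gamma=1$, $r>\kappa$ is the conclusion of Theorem 7 of QCN in this model. The proof shows that it depends on the weight $w^\gamma$. A null that is removed in place of a signal has a larger statistic than that signal. When $\gamma>0$, each such swap lowers the thresholded sum, and the procedure stops slightly early. HC only counts exceedances and has no such margin.

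Since $\mathrm{EB}_0(\kappa)>1$ on $(1/2,1)$, the HC version loses exceedance control at every strength $r\in(\mathrm{DB}(\kappa),1]$. For $r>\kappa$ its overshoot is small, because $c^*=c$ in Theorem 3.

## 5. Signal identification

The largest test with index at most $q$ is $\phi_m^q(x)=\mathbf I\{Q(x)\le q\}$. It satisfies A2, and it gives a valid version of the procedure.

**THEOREM 5.** (i) *Use the tests $\phi_m^q$ with $q=6\alpha c/\{\pi^2(1+c)\}$. Then $P(\mathrm{FDP}^*>c)\le\alpha$ for every $p$ and every model in $\mathcal M$. Under B1, $S^*\ge\{A-o_P(1)\}p^{1-\kappa}$.*

(ii) *Assume B1 with a common strength $r<(1-\sqrt{1-\kappa})^2$. Then any test $\phi_p$ satisfying A2 has power at most $\pi^2q_p/6+o(1)$.*

By Theorem 3 and part (i), this procedure matches the true discoveries of the thresholding procedure to first order, outside an event of asymptotic probability at most $\alpha$. By part (ii), a test with small index cannot attain $\mathrm{DB}(\kappa)$ when $\kappa<3/4$. In that range, optimal detection and step-down identification require different tests.

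All the results assume independent responses and exactly uniform null p-values. They do not cover the mixing dependence or the approximate generalized linear model p-values that QCN allow.

## APPENDIX

Let $\Gamma_k$ be the partial sums of i.i.d. standard exponential variables, and put

$$\rho(C)=P(\Gamma_k\le Ck\text{ for all }k\ge1).$$

By the random walk representation of a branching process, $\rho(C)$ is the survival probability for Poisson$(C)$ offspring. Thus $\rho(C)=0$ for $C\le1$, and for $C>1$ it is the positive root of $1-\rho=e^{-C\rho}$.

Substituting $y=C\rho$ gives $\max_C\rho(C)/C=c_0$. The maximum is attained at $C_*=1.756\ldots$, where $\rho_*=\rho(C_*)=0.7153\ldots$. Integrating the quantile function gives

$$\mathrm E\sup_k\frac{\Gamma_k}{k}=\int_0^1\frac{-\log(1-u)}{u}\,du=\frac{\pi^2}6.\tag{A.1}$$

Let $U_{(1)}\le\dots\le U_{(p)}$ be the order statistics of i.i.d. uniform variables $U_1,\dots,U_p$. We use the identity of Daniels (1945) and its Poisson version:

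$$P\{U_{(k)}\ge Dk/p\ \ \forall k\le p\}=P\{\Gamma_k>Dk\ \ \forall k\}=(1-D)_+,\qquad D\ge0.\tag{A.2}$$

**LEMMA 1.** *For $C\ge3/2$ and every $p$, $P\{U_{(k)}\le Ck/p\ \ \forall k\le p\}\ge\rho(C)$.*

PROOF. Suppose the first violation occurs at $k$. Then $\theta=Ck<p$, and exactly $j=k-1$ of the points $pU_i$ lie in $[0,\theta]$. Given this count, those points are i.i.d. uniform on $[0,\theta]$, as they would be for a unit Poisson process. It therefore suffices to show

$$P\{\mathrm{Bin}(p,\theta/p)=j\}\le P\{\mathrm{Poisson}(\theta)=j\}$$

and to sum over $k$. Comparisons of this kind go back to Anderson and Samuels (1967). The logarithm of the ratio of the two sides is

$$\sum_{i<j}\log\Big(1-\frac ip\Big)+(p-j)\log\Big(1-\frac\theta p\Big)+\theta=\sum_{l\ge1}p^{-l}\Big\{\frac{j\theta^l}l-\frac{\theta^{l+1}}{l+1}-\frac1l\sum_{i<j}i^l\Big\}.$$

For $l\ge2$ the bracket is nonpositive, because $\theta\ge3j/2$. For $l=1$ it equals $\{j-(\theta-j)^2\}/2$, which is nonpositive because $\theta-j\ge(j+3)/2$. □

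PROOF OF THEOREM 1. *Upper bound.* Write $q=\bar q_p$. We may assume $q<1$.

Suppose $J\ge1$, and let $x=(X_{(J)},\dots,X_{(p)})$, of length $m=p-J+1$. This vector is rejected, so $Q(x)\le q<1$. Hence neither $a(x)$ nor $b(x)$ is attained at $k=m+1$. The terms defining $b(x)$ with $k\le m$ also occur in $b(X)$, so $b(x)\le b(X)$. It follows that

$$X_{(i)}\le q\,(i-J+1)\,b(X)\qquad\text{for some }i\in[J,p].\tag{A.3}$$

Define $R=\max\{k\le p:X_{(k)}\le qk\,b(X)\}$, with $R=0$ if the set is empty. Then $J\le i\le R$. The conditional mean $\mathrm E(V_k/k\mid X)=k^{-1}\sum_{l\le k}\ell(X_{(l)})$ is nondecreasing in $k$, so $\mathrm{FDR}\le\mathrm E(V_R/R)$.

We bound this by the standard argument for adaptive step-up procedures. Condition on which responses are null, and let $n_0\ge1$ be their number. For a null $j$, let $b_j\ge b(X)$ be the value of $b$ after $X_j$ and all signal p-values are set to zero. If $X_j$ is among the $R$ smallest, then $X_j\le qb_jR$.

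With the other p-values fixed, $R=R(X_j)$ is nonincreasing. Let $t^*=\sup\{t\le1:t\le qb_jR(t)\}$. Then $qb_jR(t)\ge t^*$ for $t<t^*$. The conditional mean of $\mathbf I(X_j\le qb_jR)/R$ is therefore at most $qb_j$.

The variable $b_j$ has the law of $\max_{k\le n_0}\Gamma_k/(k\Gamma_{n_0})$, and this ratio is independent of $\Gamma_{n_0}$. Thus

$$n_0\,\mathrm Eb_j=\mathrm E\max_{k\le n_0}\Gamma_k/k.\tag{A.4}$$

Summing over the nulls and using (A.1),

$$\mathrm E(V_R/R)\le\pi^2q/6.\tag{A.5}$$

*Lower bound.* For $0<\lambda\le\pi_0\le1$, consider the model with marginal quantile function

$$F^{-1}(u)=\max\{\lambda u/\pi_0,\ 1-(1-u)/\pi_0\}.\tag{A.6}$$

Its density is $\pi_0/\lambda$ on an initial interval and $\pi_0$ afterwards. So the model belongs to $\mathcal M$, and $\ell\ge\lambda$ everywhere. Consequently $\mathrm{FDR}\ge\lambda P(J\ge1)$.

Let $\phi_p(x)=1$ with $Q(x)>0$, and write $a=a(x)$ and $b=b(x)$. By definition,

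$$x_{(k)}\ge\max\{ak,\ 1-b(p+1-k)\}.$$

Choose $\pi_0=1/(2pb)$ and $\lambda=Q(x)/(2C_*)$. This is allowed, since $\pi_0\le(p+1)/(2p)\le1$ and $\lambda/\pi_0=pa/C_*\le1$. Write $X_j=F^{-1}(U_j)$, and consider the events

$$E_1=\{U_{(k)}\le C_*k/p\ \ \forall k\},\qquad E_2=\{1-U_{(k)}\ge(p+1-k)/(2p)\ \ \forall k\}.$$

On $E_1\cap E_2$ we have $X_{(k)}\le x_{(k)}$ for all $k$, so $J\ge1$ by A2. Both events are decreasing in the independent variables $U_j$. They are therefore positively correlated [Harris (1960)]. Lemma 1 and (A.2) give

$$P(J\ge1)\ge\rho_*/2.\tag{A.7}$$

Hence $\mathrm{FDR}\ge Q(x)\rho_*/(4C_*)=c_0Q(x)/4$. Taking the supremum over $x$ completes (i).

*Part (iii).* We may assume $Q(x)>0$. Use (A.6) with $\pi_0=1-2K/p$ and $\lambda=\pi_0pa/C_*$. On $E_1$, for $k\le K$, we have $U_{(k)}\le1-\pi_0$, and so $X_{(k)}\le ak\le x_{(k)}$. For $k>K$ we have $x_{(k)}=1$. Thus $\mathrm{FDR}\ge\lambda\rho_*=c_0(p-2K)a$. Finally, $a=Q(x)b\ge Q(x)/(p+1)$.

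*Sharpness of $\pi^2/6$.* Use the tests $\phi_m^q$ under the global null. Then

$$\mathrm{FDR}=P\{Q(X)\le q\}\ge p\,P\{X_1=X_{(1)}\le qb(X)\}.$$

By continuity of $b$ and Fatou's lemma,

$$\liminf_{q\to0}\mathrm{FDR}/q\ge p\,\mathrm E\,b(0,X_2,\dots,X_p).$$

By (A.4) and (A.1), the right side increases to $\pi^2/6$ as $p\to\infty$.

*Sharpness of $c_0/4$.* Put $a=1/\{2(p+1)\}$, $b=2/(p+1)$ and $x_k=\max\{ak,1-b(p+1-k)\}$. Let $\phi_p$ reject exactly when $X_{(k)}\le x_k$ for all $k$, and let the other tests never reject. For $p\ge2$ we have $q_p=a/b=1/4$ and $J\le1$.

Fix $K$. For $k\le K$, let $N_k$ and $N_k'$ count the p-values in $((k-1)a,ka]$ and in $(1-kb,1-(k-1)b]$. For large $p$, rejection implies

$$N_1+\dots+N_k\ge k,\qquad N_1'+\dots+N_k'<k,\qquad\text{for all }k\le K.\tag{A.8}$$

For a model in $\mathcal M$, set $C=pF(a)\ge1/4$ and $D=p\pi_0b\le2$. Since $f$ is nonincreasing and $\pi_0\le f(t)\le1/t$, we have $\mathrm EN_k\le C$ and $D\le\mathrm EN_k'\le4$ for large $p$.

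On (A.8), $\ell(X_{(1)})$ is at most the average of $\ell$ over the p-values in $(0,a]$. Given the counts, that average has mean $\pi_0a/F(a)=q_pD/C$. So $\mathrm{FDR}/q_p$ is at most $D/C$ times the probability of (A.8).

Take any sequence of models with $p\to\infty$. Along a subsequence, either $C\to\infty$, in which case $\mathrm{FDR}\to0$, or the $2K$ counts converge to independent Poisson variables. Therefore

$$\limsup_{p\to\infty}\ \sup_{\mathcal M}\frac{\mathrm{FDR}}{q_p}\le\sup_{C\ge1/4}\frac{P(\Gamma_k\le Ck\ \ \forall k\le K)}{C}\cdot\sup_{0\le D\le2}D\,P(\Gamma_k>Dk\ \ \forall k\le K).$$

As $K\to\infty$, the two probabilities decrease to $\rho(C)$ and $(1-D)_+$. The convergence is uniform on compact sets by Dini's theorem. The right side thus tends to $c_0/4$. □

PROOF OF THEOREM 2. For the lower bound, use the model that gives (A.7). On $\{J\ge1\}$ we have $\mathrm E(\mathrm{FDP}^*\mid X)\ge\lambda$, and so $P(\mathrm{FDP}^*>c\mid X)\ge(\lambda-c)_+/(1-c)$. Multiply by $\rho_*/2$, and note that $\lambda\rho_*/2=c_0Q(x)/4$ and $\rho_*/2<0.358$.

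For the upper bound, assume $q=\bar q_p<1$ and suppose $\mathrm{FDP}^*>c$. Then $S^*\le J-1$ by (2.1). Take $i$ as in (A.3). There are two cases.

*Case $i\le J^*$.* At least $k=i-J+1$ of the $i$ smallest p-values are null. Let $X^0$ be the vector of null p-values. Deleting entries cannot decrease $b$, so $X^0_{(k)}\le qk\,b(X^0)$. Hence the step-up rule defining $R$, applied to $X^0$ alone, makes a rejection. By (A.5) under the global null, this has probability at most $\pi^2q/6$.

*Case $i>J^*$.* Then $J^*\le R$, so $\max_{k\le R}V_k/k>c$. Given $X$, the indicators $I_k=V_k-V_{k-1}$ are independent, with nondecreasing means $\ell_k=\ell(X_{(k)})$. For $l<k$ we have $\ell_k(1-\ell_l)\ge\ell_l(1-\ell_k)$, which implies $\mathrm E(I_k\mid X,V_k)\ge\mathrm E(I_l\mid X,V_k)$. Thus $\mathrm E(I_k\mid X,V_k)\ge V_k/k$.

It follows that, given $X$, the sequence $V_k/k$ is a nonnegative supermartingale as $k$ decreases from $R$ to 1. The maximal inequality and (A.5) bound the probability of this case by $\pi^2q/(6c)$. □

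For the remaining proofs, "w.h.p." means with probability tending to one. Let $\nu=p^{1-\kappa}$ and let $n_1$ be the number of signals. Put $Y_j=W_j/(2\log p)$, with ordered values $Y_{[1]}\ge\dots\ge Y_{[p]}$. We use three standard facts.

- In probability, $n_1/\nu\to1$ and the empirical law of the signal values $Y_j$ converges to $G$. Also, $Y_{[1]}$ is bounded by a constant w.h.p.
- For fixed $s>0$ and a response of strength $r\ge0$,
$$P(Y>s)=p^{-(\sqrt s-\sqrt r)_+^2+o(1)},\qquad P(Y\le s)=p^{-(\sqrt r-\sqrt s)_+^2+o(1)}.\tag{A.9}$$
In particular, for $0<s<1$, the number $N(s)$ of nulls with $Y_j>s$ is $p^{1-s+o_P(1)}$.
- The function $\sigma$ is positive and continuous on $[z_0,\infty)$. As $z\to\infty$, $\log\sigma(z)\sim-z/4$ and $\log\mu(z)\sim-z/2$.

Define

$$\Delta(j,s)=\sum_{i\text{ signal}}Y_i^\gamma\,\mathbf I(Y_i>s)-\sum_{i\le j}Y_{[i]}^\gamma .$$

This is nonincreasing in both $j$ and $s$.

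**LEMMA 2.** *Assume B1 and B2. Fix $s,\delta>0$. Let $j$ be an integer determined by $p$ and $n_1$, with $1\le j\le p/2$ w.h.p.*

(i) *If $s<1-\omega$ and $\Delta(j,s)\ge p^{(1-s)/2+\delta}$ w.h.p., then $J>j$ w.h.p.*

(ii) *If $\Delta(j,s)\le0$ and $\Delta(j,0)\le p^{(1-s)/2-\delta}$ w.h.p., then $\limsup P(J>j)\le\alpha$.*

PROOF. Let $T_i(z)$ be the sum of $\psi_z$ after the $i$ largest statistics are removed, and let $T^0(z)$ be its sum over the nulls. For $z=2t\log p$,

$$T_i(z)\ge T^0(z)+(2\log p)^\gamma\Delta(i,t).$$

Equality holds if $t<Y_{[i]}$, and otherwise $T_i(z)=0$.

(i) Take $t=s$. By Chebyshev's inequality, $T^0(z)-(p-n_1)\mu(z)=O_P\{\sqrt p\,\sigma(z)\}$, where $\sqrt p\,\sigma(z)=p^{(1-s)/2+o(1)}$. Since $\kappa>1/2$, also $n_1\mu(z)=o_P(p^{(1-s)/2})$. Hence, w.h.p., the standardized sum at this threshold exceeds $p^{\delta/2}$ for every $i\le j$. All the corresponding tests reject.

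(ii) Let $j'=\min(j,n_1)$. We claim that, w.h.p.,

$$T_{j'}(z)\le T^0(z)+p^{(1-\delta)/2}\sigma(z)\qquad\text{for all }z\ge z_0.$$

If $j'=n_1$, this holds because $\psi_z$ is nondecreasing. If $j'=j$, use $\Delta(j,t)\le0$ for $t\ge s$. For $t<s$, use $\Delta(j,t)\le\Delta(j,0)$ and $\sigma(z)\ge p^{-s/2-o(1)}$.

Now add $n_1-j'$ independent $\chi^2_d$ variables to the nulls. Given $n_1$, this is a null sample of size $m=p-j'$, and its thresholded sums are at least $T^0(z)$. By the claim, the statistic $\mathcal T_m$ of the actual remaining data exceeds that of this null sample by at most $1/\log m$ w.h.p. The event $J>j$ requires rejection after $j'$ removals, so B2 gives the result. □

PROOF OF THEOREM 3. We have $N(s)=o_P(\nu)$ for $s>\kappa$, and $N(s)/\nu\to\infty$ in probability for $s<\kappa$. So for fixed $u>A$ and $j=\lfloor u\nu\rfloor$, we get $Y_{[j]}\to\kappa$ and

$$j-V_j=\{A+o_P(1)\}\nu,\qquad\nu^{-1}\sum_{i\le j}Y_{[i]}^\gamma\to\int_{(\kappa,\infty)}r^\gamma\,dG+(u-A)\kappa^\gamma,\tag{A.10}$$

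in probability. Let $B(s)=\int_{(s,\kappa)}(r/\kappa)^\gamma\,dG$. At a continuity point $s<\kappa$ of $G$, it follows that

$$\Delta(j,s)/\nu=\kappa^\gamma\{A+B(s)-u\}+o_P(1).\tag{A.11}$$

For $0<u\le A$, (A.11) holds with $\ge$ in place of equality. Indeed, lowering $j$ drops terms $Y_{[i]}^\gamma$ that are each at least $\kappa^\gamma-o_P(1)$.

If $0<u<A+B$, choose $s$ slightly above $2\kappa-1$. Then $\Delta(j,s)$ is at least a positive multiple of $\nu$ w.h.p., and $1-\kappa>(1-s)/2$. Lemma 2(i) gives

$$J\ge u\nu\quad\text{w.h.p., for every }u<A+B.\tag{A.12}$$

If $u>A+B$, choose $s$ slightly below $2\kappa-1$. Then $\Delta(j,s)<0$ w.h.p., $\Delta(j,0)=O_P(\nu)$, and $1-\kappa<(1-s)/2$. Lemma 2(ii) gives

$$\limsup P(J>u\nu)\le\alpha\quad\text{for every }u>A+B.\tag{A.13}$$

By monotonicity, the first statement of (A.10) is uniform over $u$ in compact subsets of $(A,\infty)$. Also $V_k/k\ge1-1/M-o_P(1)$ uniformly over $k\ge M\nu$, for any fixed $M$. Since $(A+B)/(1-c)>A$ and $c^*=1-(1-c)A/(A+B)$, the three claims follow from (A.12) and (A.13). □

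PROOF OF THEOREM 4. *The case $r<\mathrm{DB}(\kappa)$.* By Theorem 4 of QCN, the two error probabilities of any global test sum to $1+o(1)$. Hence $P(J\ge1)\le\alpha+o(1)$.

*The case $\mathrm{DB}(\kappa)<r<\kappa$.* Put $g(s)=1-\kappa-(\sqrt s-\sqrt r)_+^2$. By (A.9), the expected number of signals above $s$ is $p^{g(s)+o(1)}$. By the monotone likelihood ratio,

$$P(\text{signal}\mid Y=y)\le P(\text{signal}\mid Y>s)\le p^{g(s)-(1-s)+o(1)}\qquad\text{for }y\le s.\tag{A.14}$$

Since $r>\mathrm{DB}(\kappa)$, some $s\in(0,1)$ has $g(s)>(1-s)/2$: take $s=4r$ if $r<1/4$, and $s$ near 1 otherwise. Since $g(0)<1/2$, continuity lets us choose $s$ with

$$(1-s)/2<g(s)<1-s.$$

We require $\omega<1-s$. The point $s'=1-g(s)$ exceeds both $s$ and $r$, because $s'\ge\kappa$. Hence $g(s')<g(s)=1-s'$. So there are $s''\in(s',1)$ and $e$ with

$$g(s'')<1-s''<e<g(s).$$

We have $\Delta(\lceil p^e\rceil,s)=p^{g(s)+o_P(1)}$, so $J>p^e$ w.h.p. by Lemma 2(i). Only $o_P(p^e)$ responses lie above $s''$. By (A.14), every other response has conditional signal probability $o(1)$. Therefore $\mathrm{FDP}^*\to1$ in probability.

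From now on $r\ge\kappa$. For $0<s\le r$, put

$$h(s)=1-\kappa-(\sqrt r-\sqrt s)^2,$$

which is strictly increasing. Let $M(s)$ be the number of signals with $Y_j\le s$. By (A.9), $M(s)=p^{h(s)+o_P(1)}$ if $h(s)>0$, and $M(s)=0$ w.h.p. if $h(s)<0$. The quantity $h(\kappa)-(1-\kappa)/2$ has the same sign as $\mathrm{EB}_0(\kappa)-r$.

*The case $\gamma=0$ and $\kappa\le r<\mathrm{EB}_0(\kappa)$.* Choose $s_1<s_2<\kappa$ with $h(s_1)>(1-s_1)/2$. Take $e\in(h(s_1),h(s_2))$ and $j=n_1-\lceil p^e\rceil$. Then

$$\Delta(j,s_1)=\lceil p^e\rceil-M(s_1)\ge p^e/2\quad\text{w.h.p.},$$

so $J>j$ w.h.p. by Lemma 2(i).

If $J>n_1$, then $S^*<J$. If $J\le n_1$, then $J^*\le n_1/(1-c)<N(s_2)$ w.h.p. In that case no response below $s_2$ is selected, and $S^*\le n_1-M(s_2)<j<J$ w.h.p. Now apply (2.1). If $J^*=p$, we have directly $\mathrm{FDP}^*=1-n_1/p>c$ w.h.p.

*The case $r>\mathrm{EB}_\gamma(\kappa)$.* Here $A=1$ and $B=0$, so (A.12) gives $J^*\ge n_1+c\nu/2$ w.h.p. For any fixed $s_1\in(\kappa,r)$, every response above $s_1$ is then selected w.h.p. Hence $S^*\ge n_1-M(s_1)$ w.h.p.

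Suppose first that $h(\kappa)<0$. Choose $s_1$ with $h(s_1)<0$, so that $S^*=n_1$ w.h.p. Since $\Delta(n_1,0)\le0$, Lemma 2(ii) with $j=n_1$ and (2.1) give the result.

Suppose next that $h(\kappa)\ge0$. Take $\kappa<s_1<s_2<r$ with $s_2$ close to $\kappa$, then $e\in(h(s_1),h(s_2))$ and $j=n_1-\lceil p^e\rceil$. Then $S^*\ge j$ w.h.p. By (2.1), it remains to verify the conditions of Lemma 2(ii).

For $\gamma=0$, we can arrange $h(s_2)<(1-s_2)/2$. Then $\Delta(j,0)=\lceil p^e\rceil$ with $e<(1-s_2)/2$. Also $\Delta(j,s_2)=\lceil p^e\rceil-M(s_2)<0$ w.h.p. So the conditions hold with $s=s_2$.

For $\gamma>0$, let $\bar s\in(\kappa,r)$ solve $h(\bar s)=1-\bar s$, and arrange $s_2<\bar s$. Then $0<e<1-\bar s$. Choose $\bar s<s_3<s_4<r$ with $1-s_4>e$. The number of responses above $s_3$ is $n_1-M(s_3)+N(s_3)$. This is below $j$ w.h.p., because $h(s_3)>\max(e,1-s_3)$. Thus $Y_{[j]}\le s_3$ w.h.p.

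The top $j$ responses include $V_j$ nulls, each at least $Y_{[j]}$. They exclude $V_j+\lceil p^e\rceil$ signals, each at most $Y_{[j]}$. Therefore, w.h.p.,

$$\Delta(j,0)\le\lceil p^e\rceil s_3^\gamma-N(s_4)\,(s_4^\gamma-s_3^\gamma)<0.$$

So the conditions of Lemma 2(ii) hold for any $s>0$. □

PROOF OF THEOREM 5. (i) The exceedance bound is Theorem 2. For the second claim, fix $s>\kappa$ and $\eta>0$, and let $H$ be the number of responses above $s$. Then $H\ge[G\{(s,\infty)\}-o_P(1)]\nu$, and only $o_P(\nu)$ of these responses are null.

After any $j\le H-\eta\nu$ removals, the remaining vector $x$ has at least $\eta\nu$ entries below $p^{-s+o(1)}$. Hence

$$Q(x)\le(p+1)\,a(x)\le p^{\kappa-s+o(1)}\to0.$$

So $J\ge H-\eta\nu$ for large $p$, and $S^*\ge H-\eta\nu-o_P(\nu)$. Let $\eta\downarrow0$ and $s\downarrow\kappa$.

(ii) Here $g(1)<0$, so $g(s)<1-s$ for some $s>1$. Then $Y_{[1]}\le s$ w.h.p., and (A.14) gives $\ell(X_{(1)})\to1$ in probability. Consider the family in which $\phi_p$ is the only test that ever rejects. Its FDR equals the power of $\phi_p$ up to $o(1)$, and Theorem 1 bounds this FDR by $\pi^2q_p/6$. □
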